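\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers]{natbib}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}
\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Assumption]{assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xm}{\bar{\mathbb{X}}}
\newcommand{\Xs}{\mathbb{X}_s}
\newcommand{\Ws}{\mathcal{W}^s}

\title{Almost Global Stability of Port-Hamiltonian Neural Networks\\ without Stable Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strictly dissipative port-Hamiltonian neural networks with a product Hamiltonian send almost every initial condition to an energy minimum, provided that their remaining equilibria are hyperbolic and unstable.
The proof by Heilig et al.\ rests on the global stable manifold theorem, although the statement asks only for a null set.
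We prove the full theorem in about a page, with no invariant manifold, spectral splitting or exponential estimate.
Near an equilibrium, the Hessian of the energy defines a quadratic form that is dissipated along the difference of any two trajectories.
As a result, the set of points trapped near an unstable equilibrium has infinitely many disjoint translates in a bounded region, so its measure is zero.
The argument also covers separable models in which only the momenta are damped.
\end{abstract}

\section{Introduction}

Port-Hamiltonian neural networks build energy dissipation into a learned vector field.
Roth et al.~\cite{roth} obtain a single globally stable equilibrium by generating the energy from an input-convex network~\cite{amos}.
Heilig et al.~\cite{heilig} multiply several such energies to obtain a model with multiple stable equilibria, the ms-PHNN.
Their main guarantee~\cite[Theorem~2]{heilig} is that almost every trajectory converges to one of the designed minima.

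Guarantees of this kind are familiar for damped mechanical systems~\cite{koditschek} and for gradient descent~\cite{lee}.
The hard step is to show that an unstable equilibrium attracts only a null set, and it is usually delegated to a stable or center-stable manifold theorem.
Mu\c{s}at and Boumal~\cite{musat} dispense with the smoothness of the manifold, but still construct Lipschitz graphs by the graph transform.

A second line of work compares two trajectories, and we take that idea from it.
Indefinite quadratic forms of the difference of two solutions appear in the cone conditions of Zgliczy\'nski~\cite{zgliczynski} and in the dominance theory of Forni and Sepulchre~\cite{forni}.
Jin et al.~\cite{jin} compare two runs of gradient descent to bound the volume stuck near a saddle.
Closest to this note is a recent paper on Kuramoto networks~\cite[Section~10]{kuramoto}, which proves that trapped sets are null by showing that they meet each line in a chosen direction at most once.
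Our quadratic form is the second variation of the energy, whose use in instability proofs goes back to Kelvin, Tait and Chetaev; see~\cite{bloch}.
The use of disjoint translates is the classical device of Vitali; compare also Steinhaus~\cite{steinhaus}.

\paragraph{Contributions.}
(i) We observe that for a strictly dissipative port-Hamiltonian system the unmodified Hessian of the energy serves to compare two trajectories, and illustrate this on the Duffing oscillator.
(ii) We deduce~\cite[Theorem~2]{heilig} under its original hypotheses, using only calculus and basic properties of flows and of Lebesgue measure.
(iii) We recover the separable version~\cite[Theorem~10]{heilig} by averaging the Hessian along the linearized flow.

\section{One Trajectory versus Two}
\label{sec:example}

Take the Duffing energy $H(q,p)=\frac12p^2+\frac14(q^2-1)^2$ with canonical interconnection and dissipation matrix $I$, so that $\dot q=p+q-q^3$ and $\dot p=q-q^3-p$.
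A trajectory that converges to the saddle at the origin must start in $\{H\ge\frac14\}$, because its energy cannot increase.
Near the origin this set resembles the double cone $|p|\ge|q|$.
It has positive area, so this observation is not enough.

Now let $(a,b)=(q-\tilde q,\,p-\tilde p)$ be the difference of two solutions in the strip $|q|\le\frac12$.
With $\kappa=1-(q^2+q\tilde q+\tilde q^2)\in[\frac14,1]$, we have $\dot a=b+\kappa a$ and $\dot b=\kappa a-b$.
The quadratic part of $H$ at the saddle, evaluated on this difference, satisfies
\[
\frac{d}{dt}\,\frac{b^2-a^2}{2}=-\kappa a^2-(1-\kappa)ab-b^2\le0 .
\]
If both solutions remain in the strip and converge to the saddle, then $b^2-a^2$ decreases to zero, so $|b(0)|\ge|a(0)|$.
The same double cone now constrains every \emph{pair} of such initial conditions.
In particular, the horizontal translates of the set of these initial conditions are pairwise disjoint, which forces it to have zero area.
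The general proof follows this pattern.

\section{Port-Hamiltonian Neural Networks with a Product Hamiltonian}

We use the model of~\cite{heilig} and suppress the network parameters, which are fixed throughout.
The state $x\in\R^n$ evolves by
\begin{equation}\label{eq:phnn}
\dot x=F(x)=[J(x)-R(x)]\nabla H(x),\qquad J=-J^\top,\quad R=R^\top\succeq0,
\end{equation}
where $J$ and $R$ are $C^1$.
Given distinct points $\Xm=\{\bar x_1,\dots,\bar x_m\}$, the energy is
\begin{equation}\label{eq:H}
H=\prod_{k=1}^mD_k,\qquad
D_k(x)=f_k(x)-f_k(\bar x_k)-\nabla f_k(\bar x_k)^\top(x-\bar x_k).
\end{equation}
The $f_k$ are the outputs of an input-convex network, and we use only that they are smooth and convex.
Thus $F$ is $C^1$, and $H$ is nonnegative and vanishes on $\Xm$.
The points of $\Xm$ are the \emph{minimum-energy equilibria}.
Writing $\varphi_t$ for the flow, we denote the \emph{other equilibria} and their region of attraction by
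\[
\Xs=\{x: F(x)=0\}\setminus\Xm,\qquad
\Ws(\Xs)=\Bigl\{x:\lim_{t\to\infty}\varphi_t(x)\text{ exists and lies in }\Xs\Bigr\}.
\]

\subsection{Stability Analysis}

The two assumptions and the theorem below are those of~\cite{heilig}.
The complete proof is in Appendix~\ref{app:stability}.

\begin{assumption}[Nondegenerate Bregman divergences]\label{ass:min}
For each $k$, we have $\nabla^2D_k(\bar x_k)\succ0$.
\end{assumption}

This makes $H$ radially unbounded (Theorem~\ref{thm:coercive}) and so keeps trajectories bounded.

\begin{assumption}[Hyperbolic and unstable other equilibria]\label{ass:other}
There are finitely many other equilibria.
At each $x_s\in\Xs$, the Jacobian $F'(x_s)$ has no eigenvalue on the imaginary axis and at least one eigenvalue with positive real part.
\end{assumption}

Under strict dissipation, every trajectory then converges to an equilibrium (Theorem~\ref{thm:convergence}).
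At $x_s\in\Xs$, the Hessian $Q=\nabla^2H(x_s)$ and the Jacobian $A=F'(x_s)$ satisfy
\[
z^\top QAz=-(Qz)^\top R(x_s)(Qz)<0\qquad(z\ne0).
\]
We use this inequality twice.
Applied to an unstable eigenvector, it gives a direction $v$ with $v^\top Qv<0$.
Applied to two trajectories trapped near $x_s$, it shows that their initial conditions satisfy $(x-y)^\top Q(x-y)\ge0$.
The translates of the trapped set along $v$ are therefore disjoint, and the set is null (Theorem~\ref{thm:null}).
This yields the main result.\footnote{Theorem~\ref{thm:separable} treats the separable canonical model, in which $R$ is singular.}

\begin{restatable}[Almost global asymptotic stability]{theorem}{ThmMain}\label{thm:main}
For the system~\eqref{eq:phnn},\eqref{eq:H}, suppose that Assumptions~\ref{ass:min} and~\ref{ass:other} hold and that $R(x)\succ0$ for all $x$.
Then $\Ws(\Xs)$ has Lebesgue measure zero, and every trajectory starting outside $\Ws(\Xs)$ converges to a point of $\Xm$.
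\end{restatable}

\section{Comparison with Earlier Proofs}

\begin{table}[ht]
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:comparison}
\centering\small
\begin{tabular}{lll}
\toprule
Step & Heilig et al.~\cite{heilig} & This note\\
\midrule
Radial unboundedness & theorem on convex sublevel sets & convexity along a ray\\
Convergence & LaSalle's invariance principle & its short argument, written out\\
Null region of attraction & global stable manifold theorem & one inequality and disjoint translates\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Invariant manifolds.}
The saving lies in the last row of Table~\ref{tab:comparison}.
The standard proof of the stable manifold theorem splits the space into stable and unstable subspaces and bounds the linear flow on each.
It then solves a fixed-point problem in a function space and shows that the solution is differentiable.
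None of these steps occurs here, because an upper bound on the measure of the trapped set does not require constructing any trapped trajectory.
Accordingly, we do not obtain a manifold structure on $\Ws(\Xs)$, and Theorem~\ref{thm:main} does not assert one.

\paragraph{Two-trajectory arguments.}
Our proof shares its mechanism with~\cite{zgliczynski,forni,kuramoto}, and the gain over those arguments comes from the port-Hamiltonian structure.
In the general theories~\cite{zgliczynski,forni}, the quadratic form must first be found, from adapted coordinates or from a matrix inequality.
Here it is given by the energy, and skew-symmetry of $J$ verifies it in one line, even though $A$ need not be symmetric or diagonalizable.
The saddle lemma of~\cite[Lemma~10.2]{kuramoto} works with a shifted Jacobian, an exponential weight and slicing by lines, and it also covers degenerate saddles of a potential.
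Theorem~\ref{thm:main} needs none of these three devices.

\section{Conclusion}

Both halves of the almost global stability theorem for ms-PHNNs follow from energy dissipation.
Along one trajectory, dissipation forces convergence to an equilibrium.
Along the difference of two trajectories, its linearized form forces the regions of attraction of the unstable equilibria to be null.

\appendix

\section{Notation}
\label{app:notation}

We write $\|\cdot\|$ for the Euclidean norm and $\mu$ for Lebesgue measure.
A \emph{limit point} of a trajectory is a limit of $\varphi_{t_j}(x)$ along some sequence $t_j\to\infty$.
Two textbook facts are used without proof.
\begin{itemize}
\item For a $C^1$ vector field on $\R^n$, solutions are unique, and a solution that stays bounded in forward time exists for all $t\ge0$.
Each $\varphi_t$, $t\in\R$, is a $C^1$ map on an open set, with inverse $\varphi_{-t}$~\cite[Chapters~2 and~6]{teschl}.
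\item A $C^1$ map from an open subset of $\R^n$ to $\R^n$ sends null sets to null sets~\cite[Lemma~7.25]{rudin}.
In particular, preimages of null sets under $\varphi_t$ are null.
\end{itemize}

\section{Stability Analysis}
\label{app:stability}

We first show that $H$ is radially unbounded and that every trajectory converges.
We then bound the regions of attraction of the other equilibria and deduce Theorem~\ref{thm:main}.
The last subsection adapts the proof to the separable model.

\subsection{Growth of the product Hamiltonian}

\begin{theorem}[Radial unboundedness]\label{thm:coercive}
Under Assumption~\ref{ass:min}, each $D_k$ is positive away from $\bar x_k$, and $H(x)\to\infty$ as $\|x\|\to\infty$.
\end{theorem}

\begin{proof}
At $\bar x_k$, the function $D_k$ has value zero, gradient zero and positive definite Hessian.
Hence, for every small $r>0$, its minimum $c_r$ on the sphere $\|x-\bar x_k\|=r$ is positive.
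Convexity along rays from $\bar x_k$ gives $D_k(x)\ge c_r\|x-\bar x_k\|/r$ outside this sphere.
Both claims follow.
\end{proof}

\subsection{Convergence to an equilibrium}

Since $J$ is skew-symmetric, the derivative of $H$ along the flow is
\begin{equation}\label{eq:dissipation}
\dot H=\nabla H^\top F=-\nabla H^\top R\,\nabla H\le0 .
\end{equation}
If $R\succ0$, the conditions $F(x)=0$, $\dot H(x)=0$ and $\nabla H(x)=0$ are therefore equivalent.
The next proof is the usual argument behind LaSalle's principle.

\begin{theorem}[Convergence of every trajectory]\label{thm:convergence}
Under the hypotheses of Theorem~\ref{thm:main}, every trajectory exists for all $t\ge0$ and converges to an equilibrium.
\end{theorem}

\begin{proof}
By~\eqref{eq:dissipation} and Theorem~\ref{thm:coercive}, the trajectory of $x$ is bounded.
So it exists for all $t\ge0$, and its energy decreases to a limit $h$.
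If $y=\lim_j\varphi_{t_j}(x)$ is a limit point, then $H(\varphi_t(y))=\lim_jH(\varphi_{t+t_j}(x))=h$ for all $t\ge0$, so $y$ is an equilibrium.

Suppose there were two limit points $y\ne y'$.
The trajectory would cross every sphere about $y$ of radius less than $\|y-y'\|$ at arbitrarily late times.
By compactness, each of these spheres would contain a limit point, giving uncountably many equilibria.
Hence the bounded trajectory has exactly one limit point, and it converges.
\end{proof}

\subsection{Analysis of the other equilibria}

The following argument replaces the stable manifold theorem.

\begin{theorem}[Null regions of attraction]\label{thm:null}
Under the hypotheses of Theorem~\ref{thm:main}, the set of points whose trajectories converge to a given $x_s\in\Xs$ has measure zero.
\end{theorem}

\begin{proof}
Let $A=F'(x_s)$ and $Q=\nabla^2H(x_s)$.
Since $\nabla H(x_s)=0$, we have $A=[J(x_s)-R(x_s)]Q$.
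By hyperbolicity $A$ is invertible, and hence so is $Q$.
Thus, for some $c>0$,
\begin{equation}\label{eq:key}
z^\top QAz=-(Qz)^\top R(x_s)(Qz)\le-c\|z\|^2\qquad\text{for all }z\in\R^n .
\end{equation}

\emph{A negative direction.}
Let $u+iw$, with $u,w$ real, be an eigenvector of $A$ with eigenvalue $\alpha+i\beta$, where $\alpha>0$.
Then $Au=\alpha u-\beta w$ and $Aw=\beta u+\alpha w$.
By symmetry of $Q$ and~\eqref{eq:key},
\[
\alpha\,(u^\top Qu+w^\top Qw)=u^\top QAu+w^\top QAw<0 .
\]
So some $v\in\{u,w\}$ satisfies $v^\top Qv<0$.

\emph{Two trapped trajectories.}
Since $F$ is $C^1$, the mean value inequality gives $F(x)-F(y)=A(x-y)+o(\|x-y\|)$ as $x,y\to x_s$.
By~\eqref{eq:key}, there is a closed ball $B$ about $x_s$, containing no further equilibrium, such that
\begin{equation}\label{eq:monotone}
(x-y)^\top Q\,\bigl(F(x)-F(y)\bigr)\le0\qquad\text{for all }x,y\in B .
\end{equation}
Let $K=\bigcap_{t\ge0}\varphi_t^{-1}(B)$ be the compact set of points whose trajectories never leave $B$.
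Take $x,y\in K$ and put $z(t)=\varphi_t(x)-\varphi_t(y)$.
By~\eqref{eq:monotone}, the function $z(t)^\top Qz(t)$ is nonincreasing.
It tends to zero, because both trajectories converge to $x_s$ by Theorem~\ref{thm:convergence}.
Therefore
\begin{equation}\label{eq:cone}
(x-y)^\top Q(x-y)\ge0\qquad\text{for all }x,y\in K .
\end{equation}

\emph{Disjoint translates.}
By~\eqref{eq:cone}, no two points of $K$ differ by a nonzero multiple of $v$.
The sets $K+v/j$, $j=1,2,\dots$, are thus pairwise disjoint.
They all have measure $\mu(K)$ and lie in one bounded set, so $\mu(K)=0$.
Finally, a trajectory converging to $x_s$ lies in $K$ at some integer time $j\ge0$.
Its initial condition therefore belongs to $\bigcup_{j\ge0}\varphi_j^{-1}(K)$, a countable union of null sets.
\end{proof}

\subsection{Almost global asymptotic stability}

\ThmMain*

\begin{proof}
By Theorem~\ref{thm:null}, $\Ws(\Xs)$ is a finite union of null sets.
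By Theorem~\ref{thm:convergence}, every trajectory converges to a point of $\Xm\cup\Xs$.
If it starts outside $\Ws(\Xs)$, that point lies in $\Xm$.
\end{proof}

The finiteness requirement in Assumption~\ref{ass:other} can be dropped at no cost.
An equilibrium with invertible Jacobian is isolated, so $\Xs$ is countable in any case, and the proofs use only isolation and countability.

Each $\bar x_k$ is also stable in the sense of Lyapunov.
Indeed, $H$ has a positive minimum on every small sphere about $\bar x_k$, and a trajectory starting inside with less energy cannot reach that sphere.

\subsection{Separable canonical ms-PHNN}

Let $x=(q,p)$ and $H(x)=V(q)+T(p)$.
Here $V$ is a product of the form~\eqref{eq:H} with zeros $\bar q_1,\dots,\bar q_m$, and $T$ is a single Bregman divergence centered at $p=0$.
Set $\Xm=\{(\bar q_k,0):1\le k\le m\}$.
With canonical $J$ and $R=\operatorname{diag}(0,R_p)$, the dynamics~\eqref{eq:phnn} read
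\begin{equation}\label{eq:separable}
\dot q=\nabla T(p),\qquad \dot p=-\nabla V(q)-R_p(x)\nabla T(p).
\end{equation}

\begin{theorem}[Almost global stability with damped momenta]\label{thm:separable}
For the system~\eqref{eq:separable}, suppose that Assumption~\ref{ass:min} holds for $T$ and for the factors of $V$, that Assumption~\ref{ass:other} holds, and that $R_p(x)\succ0$ for all $x$.
Then the conclusions of Theorem~\ref{thm:main} hold.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:coercive}, the nonnegative functions $V$ and $T$ are radially unbounded, and hence so is $H$.
Inequality~\eqref{eq:dissipation} still holds.
Strict dissipation was used above for two purposes only.

The first was to show that a trajectory of constant energy is an equilibrium.
Along such a trajectory, \eqref{eq:dissipation} now gives $\nabla T(p)=0$.
Thus $\dot q=0$, and $p$ is the unique minimizer $0$ of the convex function $T$.
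The trajectory is therefore constant.

The second was to supply, at each $x_s\in\Xs$, a symmetric matrix $Q$ with $z^\top QAz<0$ for $z\ne0$.
By~\eqref{eq:separable}, $\nabla H(x_s)=0$, so $x_s=(q_s,0)$ and $A=[J-R(x_s)]Q_0$, where $Q_0=\operatorname{diag}(\nabla^2V(q_s),G)$ and $G=\nabla^2T(0)\succ0$.
Take
\[
Q=\int_0^1e^{tA^\top}Q_0\,e^{tA}\,dt .
\]
Writing $e^{tA}z=(a(t),b(t))$, we obtain
\[
z^\top QAz=\int_0^1(e^{tA}z)^\top Q_0A\,(e^{tA}z)\,dt
=-\int_0^1(Gb(t))^\top R_p(x_s)\,(Gb(t))\,dt\le0 .
\]
Equality forces $b=0$ on $[0,1]$, and then also $\dot a=Gb=0$.
In that case $Az=0$, so $z=0$ by hyperbolicity.
The rest of the proofs of Theorems~\ref{thm:convergence}, \ref{thm:null} and~\ref{thm:main} applies unchanged.
\end{proof}

\end{document}
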